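\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal control for a SIR model with limited hospital capacity\\ and an unknown reproduction number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study quarantine policies that are fixed in advance and must keep the infected fraction of a SIR epidemic below a threshold $K$ for every reproduction number in an interval $[\sigma_-,\sigma_+]$, with $1\le\sigma_-<\sigma_+$. The cost is the integrated reduction of contacts, and the strictest quarantine is assumed to make all these epidemics subcritical. For a closed population we prove a comparison principle for the worst-case prevalence. It singles out the policy that intervenes only to hold the currently worst scenario at $K$. If only an upper bound on the reproduction number is known, this policy minimises the cost at every horizon and is the unique minimiser of the total cost. For a general interval it is optimal up to a horizon that we specify. As $K\to0$, the least total cost is $(\sigma_+/\sigma_-)^{1/\sqrt{2K}}$, up to powers of $K$ and a logarithm of the initial prevalence, against order $1/K$ for a known reproduction number. Imported cases remove this explosion. If they arrive at a rate $\eta\le K^2$ with $\ln(1/\eta)=o(K^{-1/4})$, and the initial prevalence is at least $\eta$, the least cost is asymptotic to an explicit multiple of $1/K$. Repeated lockdowns achieve it, while no policy with a bounded number of monotone phases has a cost of this order.
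\end{abstract}

\maketitle

\section{Introduction}

When a new infection spreads and there is no vaccine, reducing contacts is the main way of protecting hospitals. Such measures are expensive, so one wants to use as little of them as the available beds allow. The SIR model of Kermack and McKendrick \cite{KM} is the standard setting for this question.

For known parameters the theory is well developed. Ketcheson \cite{Ket}, Bliman et al.\ \cite{Bli} and Britton and Leskel\"a \cite{BL} showed that a single lockdown minimises the final size under a deadline or a budget. Miclo, Spiro and Weibull \cite{MSW} found the cheapest way of keeping the infected fraction below a threshold $K$: wait until it reaches $K$, and hold it there until herd immunity (see also \cite{AFG}). This costs an amount of order $1/K$. Balderrama, Prieto, S\'anchez de la Vega and Vazquez \cite{BPSV} combined the final size, the budget and the threshold. Under a hypothesis on the junction points, they obtained a strategy with four phases: wait, maintain, suspend and release.

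These controls are computed from the exact reproduction number. Morris et al.\ \cite{Mor} showed that optimised interventions are very sensitive to errors in timing, and proposed control under uncertainty as a further problem. K\"ohler et al.\ \cite{Koh} and She et al.\ \cite{She} designed feedback strategies that respect the threshold despite errors in the data, and \cite{She} bounds the extra cost of one such strategy. These works rely on continuing measurements. To our knowledge, neither the best policy nor the least cost was known when a single policy has to protect hospitals for a whole interval of reproduction numbers.

In this article we treat that problem. It also describes a common policy for a continuum of separate regions, each with its own hospitals. As in \cite{BPSV}, the cost is linear and the strict quarantine brings the reproduction number below one. For an interval $[\sigma_-,\sigma_+]$ with $1\le\sigma_-<\sigma_+$ we obtain three results.

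First, for a closed population we find the optimal control (Theorem \ref{th:opt}). It imposes restrictions only when some scenario is at the threshold. The result holds at all horizons if $\sigma_-=1$, and otherwise up to a horizon that is exponentially large in $K^{-1/2}$. There is a continuum of running state constraints, and we do not use Pontryagin's principle. A single epidemic does not depend monotonically on the control \cite{BL}, but we show that the worst case over the family does, in a suitable order.

Second, we compute the cost for a closed population (Theorem \ref{th:cost}). As $K\to0$ it grows like $(\sigma_+/\sigma_-)^{1/\sqrt{2K}}$, up to powers of $K$ and a logarithm of the initial prevalence. Any fixed amount of uncertainty therefore turns a cost of order $1/K$ into an exponentially large one. For $\sigma_-=1$, a fixed binding threshold and a vanishing initial prevalence, we obtain the exact constant and a power law of reopening.

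Third, we add a small inflow of imported cases, under the conditions \eqref{eq:eta} below (Theorem \ref{th:imp}). The cost returns to order $1/K$, with an explicit constant, but only if the policy has an unbounded number of phases.

Kantner and Koprucki \cite{KK} discussed a limit on the speed of reopening for known parameters. Sheffield \cite{Shef} showed that intermittent measures are advantageous in a linearised model with latency, which is a different mechanism from ours. He also used logarithmic prevalence plus time as a position variable, as we do. Our tools include the classical sweeping method for sub- and supersolutions \cite{Sat}, Skorokhod's reflection lemma \cite{KS} and the Lotka--Volterra first integral.

Section \ref{se:prob} states the problem. Section \ref{se:cond} gives the comparison principle and conditions for a control to respect the threshold. Sections \ref{se:opt} and \ref{se:cost} determine the optimal control and its cost, and Section \ref{se:imp} deals with imported cases. Section \ref{se:sum} lists open questions. One technical proof is given in the Supplement.

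\section{Problem statement and preliminaries}\label{se:prob}

We measure time in mean infectious periods, and compartments relative to the initial number of susceptibles. A {\bf control} is a measurable function $u:[0,\infty)\to[u_s,1]$, the allowed fraction of normal contacts. In the {\bf scenario} with basic reproduction number $\sigma$,
\begin{equation}\label{eq:sir}
x_\sigma'=-\sigma u x_\sigma y_\sigma,\qquad y_\sigma'=(\sigma u x_\sigma-1)y_\sigma+\eta,\qquad x_\sigma(0)=1,\quad y_\sigma(0)=\eps .
\end{equation}
Here $\eta$ is the rate of importation, and $\eta=0$ except in Section \ref{se:imp}. Throughout we assume
\[
1\le\sigma_-\le\sigma_+,\qquad \sigma_+>1,\qquad 0<u_s<1/\sigma_+,\qquad 0<\eps<K<1 .
\]
A control is {\bf safe on} $[0,t]$ if $y_\sigma\le K$ there for all $\sigma\in[\sigma_-,\sigma_+]$. It is {\bf safe} if this holds for every $t$. We put
\[
C_t(u)=\int_0^t(1-u),\qquad C^*=\inf\{C_\infty(u):u\text{ is safe}\}.
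\]
The integral restriction of \cite{BPSV} is an upper bound on this cost. When $\eta=0$, scenarios with $\sigma\le1$ never exceed $\eps$, so $\sigma_-=1$ means that only the bound $\sigma\le\sigma_+$ is known. Constants in $O(\cdot)$ may depend on $\sigma_\pm$ and $u_s$.

Define
\[
h(z)=z-1-\ln z,\qquad \Pi(z)=h(z)/z .
\]
The function $\Pi$ decreases on $(0,1]$ and increases from $0$ to $1$ on $[1,\infty)$. For $z>1$ it is the peak of a free epidemic with reproduction number $z$ and a vanishing seed. Let $R_K>1$ solve $\Pi(R_K)=K$, so that
\begin{equation}\label{eq:RK}
R_K=1+\sqrt{2K}+O(K)\qquad(K\to0).
\end{equation}
For $\sigma_-=\sigma_+=\sigma$, the solution in \cite{MSW} gives $KC^*\to\Pi(\sigma)$ as $K\to0$.

From $(x_\sigma+y_\sigma)'=-y_\sigma$ we have $y_\sigma\le2$, $\int_0^\infty y_\sigma\le2$ and $x_\sigma\ge e^{-2\sigma}$. The next lemma shows that the threshold already fixes the final size to within $\sqrt{2K}$. For small $K$, the main question in the problem of \cite{BPSV} is therefore which budgets are feasible, and this is decided by $C^*$.

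\begin{lemma}
If $u$ is safe and $C_\infty(u)<\infty$, then $1-\sqrt{2\sigma K}\le\sigma x_\sigma(\infty)<1$ for all $\sigma\in[\sigma_-,\sigma_+]$.
\end{lemma}
\begin{proof}
If $\sigma x_\sigma\ge1$ for all time, then $y_\sigma\ge\eps e^{-C_\infty(u)}$, which is not integrable. So $\sigma x_\sigma$ passes through $1$. The function $\sigma y_\sigma+h(\sigma x_\sigma)$ has derivative $\sigma(u-1)y_\sigma\le0$, whence $h(\sigma x_\sigma(\infty))\le\sigma K$. Finally, $h(z)\ge(1-z)^2/2$ for $z\le1$.
\end{proof}

The accumulated contact $v(t)=\int_0^tu$ is an auxiliary state in \cite{BPSV}. We use it as the clock. Let $t(s)$ be the inverse of $v$, and set
\[
L=\ln(K/\eps)>0,\qquad T(s)=L+t(s),\qquad p_\sigma(s)=\sigma\int_0^sx_\sigma(t(r))\,dr .
\]
We call $T$ the {\bf schedule} of $u$. Schedules are exactly the Lipschitz functions with $T(0)=L$ and $1\le T'\le1/u_s$. The cost incurred by clock time $s$ is $T(s)-s-L$. Equations \eqref{eq:sir} give $y_\sigma=Ke^{p_\sigma-T}$ and
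\begin{equation}\label{eq:p}
p_\sigma''=-\sigma K\,p_\sigma'\,e^{p_\sigma-T},\qquad p_\sigma(0)=0,\quad p_\sigma'(0)=\sigma .
\end{equation}
For any continuous $T$ and $\sigma>0$, this problem has a unique global solution. It is concave and satisfies $0<p_\sigma'\le\sigma$. On compact intervals it depends continuously on $(\sigma,T)$ in the $C^1$ norm. With $p_0=0$, define the {\bf envelope}
\[
\Phi[T](s)=\max_{0\le\sigma\le\sigma_+}p_\sigma(s).
\]
It is $\sigma_+$-Lipschitz, and its value at $s$ depends only on $T$ restricted to $[0,s]$. The threshold is respected in all scenarios $\sigma\le\sigma_+$ exactly when $T\ge\Phi[T]$.

\section{Conditions for a safe control}\label{se:cond}

We begin by showing that the endpoint of a supersolution of \eqref{eq:p} is reached by a true scenario.

\begin{lemma}\label{le:sweep}
Let $T$ be continuous on $[0,S]$ and let $\bar\sigma>0$. Let $P$ have a positive Lipschitz derivative and satisfy $P(0)\ge0$ and
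\begin{equation}\label{eq:super}
P''\le-\bar\sigma KP'e^{P-T}\ \text{ a.e.},\qquad \frac{P'(0)}{\bar\sigma}+\frac{P(0)}{P(S)}\le1 .
\end{equation}
Then $p_\sigma(S)=P(S)$ for some $\sigma\in(0,\bar\sigma]$. If $P(0)=0$, this $\sigma$ can be chosen so that either $p_\sigma'(S)>P'(S)$ or $p_\sigma\equiv P$.
\end{lemma}
\begin{proof}
The set of $\sigma\in(0,\bar\sigma]$ with $p_\sigma\le P$ on $[0,S]$ contains all small $\sigma$ and is relatively closed. Let $\sigma$ be its largest element and write $p=p_\sigma$. Then
\[
\Big(\ln\frac{p'}{P'}\Big)'\ge Ke^{-T}\big(\bar\sigma e^P-\sigma e^p\big)\ge0 .
\]
If $\sigma=\bar\sigma$, this gives $p'\ge\bar\sigma P'/P'(0)$. Integrating and using \eqref{eq:super}, we get $p(S)\ge P(S)$, and hence equality.

If $\sigma<\bar\sigma$, the ratio $p'/P'$ is strictly increasing. There is then no $r<S$ with $p(r)=P(r)$ and $p'(r)\ge P'(r)$, because $p$ would exceed $P$ just after $r$. Thus $p<P$ on $(0,S)$, and a contact at $0$ must have $p'(0)<P'(0)$. If also $p(S)<P(S)$, continuity in $C^1$ would allow a larger $\sigma$. So $p(S)=P(S)$.

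Finally, suppose that $P(0)=0$ and $p'(S)\le P'(S)$. Monotonicity of the ratio gives $p'\le P'$ throughout. The endpoint values agree, so $p\equiv P$.
\end{proof}

\begin{lemma}[Comparison principle]\label{le:comp}
If $T\ge\tilde T$ are continuous on $[0,S]$, then $\Phi[T](S)\ge\Phi[\tilde T](S)$.
\end{lemma}
\begin{proof}
Let $P$ be the solution of \eqref{eq:p} for $\tilde T$ that attains $\Phi[\tilde T](S)$, and let $\bar\sigma$ be its parameter. Then \eqref{eq:super} holds, and Lemma \ref{le:sweep} applies.
\end{proof}

In particular, suppose that two policies have spent the same amount by a given date, and that one of them had spent at least as much as the other at every earlier date. Then its worst-case prevalence on that date is at least as high.

Next we give a sufficient condition for safety. Take $R>1$, $u_0\in[u_s,1]$ and $t_1>0$, and write $\tau=t+L$, $\tau_i=t_i+L$ and $c_i=(R-1)/\tau_i$. Put $u_1=Ru_0t_1/\tau_1$ and $u_2=\min\{1,R^3/\sigma_-\}$, and assume that $u_s\le u_1<u_2$. Define $t_2$ by $\tau_2=\tau_1(u_2/u_1)^{1/(R-1)}$, and let
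\begin{equation}\label{eq:ramp}
u(t)=\begin{cases}u_0&\text{for }0\le t<t_1,\\ u_1(\tau/\tau_1)^{R-1}&\text{for }t_1\le t\le t_2,\\ \min\{1,u_2e^{c_2(t-t_2)}\}&\text{for }t>t_2.\end{cases}
\end{equation}

\begin{lemma}\label{le:ramp}
Let $M=2e^{2\sigma_+}$ and $\mu\in(0,1]$. The control \eqref{eq:ramp} is safe if the following hold for all $\sigma\in[\sigma_-,\sigma_+]$:
\begin{itemize}
\item[(a)] $y_\sigma\le K$ on $[0,t_1]$, and $y_\sigma(t_1)<\mu c_1$;
\item[(b)] $u_2=1$, or $x_\sigma(t_1)e^{-\sigma_+\mu}>R^{-2}$;
\item[(c)] $\tau_1\ge2R$ and $\max\{\Pi(R),\Pi(1-1/\tau_1)\}+3c_1\ln(M/(\mu c_1))\le K$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\sigma$ and omit it from the notation. For $t\ge t_1$ put $c=u'/u$, $Z=\sigma ux$ and $W=\sigma uy$. The function $c$ is nonnegative and nonincreasing, and equals $(R-1)/\tau$ on $[t_1,t_2]$. We have $Z'=Z(c-W)$ and $W'=W(c+Z-1)$. Hence
\[
H=W+h(Z)+c\ln(Mx/y)\qquad\text{satisfies}\qquad H'=c'\ln(Mx/y).
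\]
Since $Mx/y\ge1$, we have $W\le H$, and $H$ is nonincreasing, also across the final jump of $c$ to zero.

On $[t_1,t_2]$ we have $v=u_0t_1(\tau/\tau_1)^R$, so $u=Rv/\tau$. At any time in this interval with $y\le K$, concavity gives $\sigma x=p'(v)\le p(v)/v\le\tau/v$. That is, $Z\le R$ at such times. Note also that $\mu c_1\le K$ by (c).

Suppose that $y=\mu c$ at some first time $t'\in(t_1,t_2]$. Then $0\le(\ln(y/c))'=Z-1+1/\tau$ at $t'$, so $1-1/\tau_1\le Z(t')\le R$. Moreover $\sigma u(t')\ge Z(t')\ge1/2$. For all $t\ge t'$ we obtain
\[
y(t)\le\frac{H(t')}{\sigma u(t')}\le\mu c_1+\Pi(Z(t'))+2c_1\ln\frac{M}{\mu c_1}\le K .
\]

Otherwise $y<\mu c$ on $[t_1,t_2]$. Then $Z(t_2)\le R$, and $\ln(x(t_1)/x(t_2))\le\sigma\mu\int_{t_1}^{t_2}u'\le\sigma_+\mu$. If $u_2<1$, condition (b) would give $Z(t_2)>R$. So $u=1$ after $t_2$. From then on $y$ decreases if $Z(t_2)\le1$. If $Z(t_2)>1$, its peak is $y(t_2)+h(Z(t_2))/\sigma\le\mu c_1+\Pi(R)\le K$.
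\end{proof}

\begin{remark}\label{re:finite}
A safe control of finite cost always exists. It is enough to treat $\sigma_-=1$. Take $u_0=u_s$, $\mu=1$, $1<R<\min\{R_K,1/u_s\}$ and $t_1$ large.
\end{remark}

The schedule of \eqref{eq:ramp} is a multiple of $s^{1/R}$ in the second phase. The following necessary condition says that one cannot reopen much faster. It is proved in the Supplement.

\begin{lemma}\label{le:barrier}
There is a constant $M_0$, depending only on $\sigma_+$, with the following property. Let $\delta,d,b\in(0,1]$, and let $\rho\in(1,\sigma_+]$ satisfy $\Pi(\rho)=(1+\delta)K$. Put
\[
R=(1+d)\rho,\qquad\kappa=1-1/R,\qquad A=1+24\sigma_+\ln(24/d).
\]
Let $T$ be a schedule with $T\ge\Phi[T]$. Suppose that $1<\theta_0\le\sigma_+/(1+\delta)$ and $s_0$ satisfy
\begin{gather}
\delta s_0\ge6M_0,\qquad s_0\ge2A,\qquad b\kappa s_0\ge24\ln s_0,\label{eq:H1}\\
T(r)>\theta_0r\ \text{ on }[s_0,(1+b)s_0],\qquad K\int_0^{s_0}\Big(r+\frac1\delta\Big)e^{\theta_0r-T(r)}dr\le\frac1{2M_0}.\label{eq:H2}
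\end{gather}
Then $T(s)>A+(\theta_0s_0-A)(s/s_0)^{1/R}$ for all $s\ge s_0$.
\end{lemma}

\section{Characterisation of the optimal control}\label{se:opt}

For a schedule $T$, define
\[
\mathcal F[T](s)=s+\max\Big\{L,\ \max_{0\le r\le s}\big(\Phi[T](r)-r\big)\Big\}.
\]
Controls that agree almost everywhere are identified.

\begin{theorem}\label{th:opt}
Let $\eta=0$.
\begin{enumerate}
\item There is exactly one control $u^*$ such that $\max_{\sigma\le\sigma_+}y_\sigma(t)\le K$ for all $t$, with equality for almost every $t$ at which $u^*(t)<1$. Almost everywhere,
\begin{equation}\label{eq:ustar}
u^*(t)=\begin{cases}1&\text{if }y_\sigma(t)<K\text{ for all }\sigma\le\sigma_+,\\[2pt] \dfrac1{\sigma x_\sigma(t)}&\text{if }y_\sigma(t)=K\text{ with }\sigma\le\sigma_+.\end{cases}
\end{equation}
Its schedule $T^*$ is the increasing limit of $T_0(s)=L+s$, $T_{n+1}=\mathcal F[T_n]$. Moreover $u^*=1$ after a finite time.
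\item Let $t_-$ be the first time at which $\eps\exp\int_0^t(\sigma_-u^*-1)=K$, with $t_-=\infty$ when $\sigma_-=1$. For every finite $t\le t_-$, the control $u^*$ minimises $C_t$ among the controls that are safe on $[0,t]$.
\item If $\sigma_-=1$, then $u^*$ is the unique safe control with $C_\infty=C^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it 1.} The slopes of $\mathcal F[T]$ lie in $[1,\sigma_+]$, so $\mathcal F$ maps schedules to schedules. It preserves order by Lemma \ref{le:comp}. Since $T_1\ge T_0$, the iterates increase and converge locally uniformly to a fixed point $T^*$.

Skorokhod's lemma \cite[Lemma 3.6.14]{KS} states the following for continuous $f$ with $f(0)\le0$. The function $k(s)=\max_{r\le s}f(r)^+$ is the only continuous nondecreasing $k\ge f$ with $k(0)=0$ that increases only where $k=f$. Take $f=\Phi[T]-s-L$ and $k=T-s-L$. We see that the controls described in item 1 correspond exactly to the fixed points of $\mathcal F$.

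On each bounded interval, Gronwall's inequality for \eqref{eq:p} bounds $|\mathcal F[T]-\mathcal F[\tilde T]|(s)$ by a constant times $\int_0^s|T-\tilde T|$. So the fixed point is unique. If $y_\sigma=K$ at a point where $T^*$ is differentiable, then $T^*-p_\sigma$ has a minimum there. Thus $1/u^*=(T^*)'=p_\sigma'=\sigma x_\sigma$, which gives \eqref{eq:ustar}.

Now let $T$ be any schedule with $T\ge\Phi[T]$ on $[0,S]$. Since $T(s)-s$ is nondecreasing, $\mathcal F[T]\le T$ on $[0,S]$. By induction $T_n\le T$ there. We have proved
\begin{equation}\label{eq:least}
T\ge\Phi[T]\ \text{ on }[0,S]\quad\Longrightarrow\quad T\ge T^*\ \text{ on }[0,S].
\end{equation}

By \eqref{eq:least} and Remark \ref{re:finite}, $C:=C_\infty(u^*)$ is finite. Hence $T^*\le\hat T:=L+C+s$, and $\Phi[T^*]\le\Phi[\hat T]$. The function $\hat T$ describes free epidemics with seed $\eps e^{-C}$. Given $a>0$, each of them eventually has $\sigma x<1$ and $y<a$. These conditions persist in time and are open in $\sigma$, so by compactness $y\to0$ uniformly for $\sigma\le\sigma_+$. Therefore $\Phi[T^*](s)-s\to-\infty$. The fixed point equation shows that $T^*(s)-s$ is eventually constant.

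{\it 2.} The time $t_-$ corresponds to the first clock time $s_-$ at which $T^*(s)=\sigma_-s$. We claim that
\begin{equation}\label{eq:least2}
T\ge T^*\ \text{ on }[0,S]\quad\text{if }S\le s_-\text{ and }T\text{ is safe up to clock time }S.
\end{equation}
Let $S'$ be the first point of $[0,S]$ where $T(s)=\sigma_-s$, with $S'=S$ if there is none. On $[0,S']$ the scenarios $\sigma<\sigma_-$ satisfy $p_\sigma\le\sigma_-s\le T$. So \eqref{eq:least} applies on $[0,S']$. If $S'<S$, it gives $T^*(S')\le\sigma_-S'$, contrary to $S'<s_-$. This proves the claim.

Let $u$ be safe on $[0,t]$ with $t\le t_-$, and put $S=\int_0^tu^*$. If $C_t(u)<C_t(u^*)$, then $u$ reaches clock time $S$ before time $t$. This means $T(S)<T^*(S)$, which contradicts \eqref{eq:least2}.

{\it 3.} Item 2 gives $C=C^*$, and uniqueness is clear if $C=0$. Otherwise let $S>0$ be the first point where $T^*(s)-s=L+C$. Any optimal schedule $T$ satisfies $T^*\le T\le L+C+s$. Hence $T=T^*$ on $[S,\infty)$, with slope $1$.

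There are points $s_n\uparrow S$ at which some scenario of $T^*$ touches $T^*$ with slope greater than $1$. Passing to a limit, we find a solution $P$ of \eqref{eq:p} for $T^*$ with $P(S)=T^*(S)$ and $P'(S)\ge1$. Apply Lemma \ref{le:sweep} to $P$ and $T$. It gives a scenario of $T$ with $p_\sigma(S)=T(S)$. If $p_\sigma'(S)>P'(S)\ge1$, that scenario exceeds the threshold just after $S$. So $p_\sigma\equiv P$, and \eqref{eq:p} gives $T=T^*$ on $[0,S]$.
\end{proof}

\begin{remark}
When $\sigma_-=1$, item 2 and an integration by parts show that $u^*$ minimises $\int_0^\infty\omega\,(1-u)$ among safe controls for every nonincreasing weight $\omega\ge0$. In particular, the same control is optimal for all discount rates.
\end{remark}

\section{Cost of the optimal control}\label{se:cost}

\begin{theorem}\label{th:cost}
Let $\eta=0$, and fix $\sigma_\pm$ and $u_s$.
\begin{enumerate}
\item If $1\le\sigma_-<\sigma_+$, then as $K\to0$, uniformly in $\eps\in(0,K)$,
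\begin{equation}\label{eq:exp}
\ln\frac{C^*}{1+\ln(K/\eps)}=\frac{\ln(\sigma_+/\sigma_-)}{\sqrt{2K}}+O\Big(\ln\frac1K\Big).
\end{equation}
The lower bound also holds with $t_-$ in place of $C^*$.
\item Let $\sigma_-=1$, fix $K<\Pi(\sigma_+)$, and let $\eps\to0$. Then
\[
\frac{C^*}{L}\longrightarrow\Gamma:=\frac{R_K-1}{\sigma_+-1}\Big(\frac{\sigma_+}{R_K}\Big)^{R_K/(R_K-1)}-1 .
\]
Moreover $\int_0^tu^*(Lr)\,dr\to\int_0^tu_\infty$ for every $t$, where $\hat s=1/(\sigma_+-1)$ and
\[
u_\infty(t)=\begin{cases}1&\text{for }t<\hat s,\\ \min\Big\{1,\dfrac{R_K}{\sigma_+}\Big(\dfrac{1+t}{1+\hat s}\Big)^{R_K-1}\Big\}&\text{for }t\ge\hat s.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
{\it 1. Upper bound.} In Lemma \ref{le:ramp} take
\[
\Pi(R)=K-K^2,\qquad\mu=K,\qquad u_0=(1-\sqrt K)/\sigma_+,\qquad t_1=(1+L)K^{-3}.
\]
On $[0,t_1]$ we have $y_\sigma\le Ke^{-\sqrt Kt}$, and so $x_\sigma(t_1)\ge e^{-\sqrt K}$. Also $R=1+\sqrt{2K}+O(K)$ and $(R-1)/(2t_1)\le c_1\le K^3$. For small $K$ it follows that (a), (b), (c) and $u_s\le u_1<u_2$ hold. Further, $u_2/u_1\le(\sigma_+/\sigma_-)(1+O(\sqrt K))$ and $1/(R-1)=1/\sqrt{2K}+O(1)$. The cost is at most the time at which restrictions end, so
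\[
C^*\le\tau_2\Big(1+\frac{\ln(1/u_2)}{R-1}\Big)=O\Big((1+L)K^{-7/2}(\sigma_+/\sigma_-)^{1/\sqrt{2K}}\Big).
\]

{\it Lower bound.} Put $\Lambda=20\ln(1/K)$. We apply Lemma \ref{le:barrier} to $T^*$ with
\[
\delta=\sqrt K,\quad d=K,\quad b=1,\quad s_0=\max\Big\{\frac{L}{2(\sigma_+-1)},\frac\Lambda{\sqrt K}\Big\},\quad\theta_0=\sigma_+-2\sigma_+^2\Lambda\sqrt K .
\]
By \eqref{eq:RK}, $1/\kappa=1/\sqrt{2K}+O(1)$. Also $A=O(\Lambda)$. So \eqref{eq:H1} and the restrictions on $\rho$ and $\theta_0$ hold for small $K$.

We have $T^*(r)\ge L+r$. Since $p_{\sigma_+}''\ge-\sigma_+^2K$, we also have $T^*(r)\ge p_{\sigma_+}(r)\ge\sigma_+r-\sigma_+^2Kr^2/2$. Use the first or the second bound, according to which term defines $s_0$. In both cases
\[
T^*(r)\ge(\theta_0+\Lambda\sqrt K)\,r\qquad\text{on }[0,2s_0].
\]
The left side of the integral condition in \eqref{eq:H2} is therefore at most $\Lambda^{-2}+\Lambda^{-1}$, and \eqref{eq:H2} holds for small $K$.

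The lemma gives $T^*(s)/s>(\theta_0-A/s_0)(s/s_0)^{-\kappa}$ for $s\ge s_0$. Hence $T^*(s)>\sigma_-(1+\sqrt K)s$ on $[0,s_*]$, where
\[
s_*=s_0\Big(\frac{\theta_0-A/s_0}{\sigma_-(1+\sqrt K)}\Big)^{1/\kappa},\qquad \ln\frac{s_*}{1+L}\ge\frac{\ln(\sigma_+/\sigma_-)}{\sqrt{2K}}-O(\Lambda).
\]
In particular $t_-\ge s_-\ge s_*$. By \eqref{eq:least2}, every safe control costs at least $T^*(s_*)-s_*-L\ge\sqrt Ks_*-L$. For small $K$ this is at least $\sqrt Ks_*/2$, which proves \eqref{eq:exp}.

{\it 2.} Let $T_\infty$ be the schedule of $u_\infty$ with $L$ replaced by $1$. It equals $1+s$ up to $\hat s$. It then equals $\sigma_+\hat s(s/\hat s)^{1/R_K}$ up to $s_2=\hat s(\sigma_+/R_K)^{R_K/(R_K-1)}$, and has slope $1$ afterwards. We have $T_\infty(s_2)-s_2-1=\Gamma$.

In Lemma \ref{le:ramp} take $1<R<R_K$, $\mu=u_0=1$ and $t_1=a\hat sL$, with $a<1$ close to $1$. Then $y_\sigma\le Ke^{-(1-a)L}$ on $[0,t_1]$, while $c_1$ is of order $1/L$. So the control is safe for large $L$. Its rescaled schedule $T(Ls)/L$ and its cost divided by $L$ do not depend on $L$. They tend to $T_\infty$ and $\Gamma$ as $a\uparrow1$ and $R\uparrow R_K$. Therefore $\limsup T^*(Ls)/L\le T_\infty(s)$ and $\limsup C^*/L\le\Gamma$.

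In Lemma \ref{le:barrier} take $\delta,d,b$ small and fixed, $\theta_0=\sigma_+/(1+\delta)$ and $s_0=\hat sL/(1+b)$. From $T^*(r)\ge L+r$ we get $T^*(r)\ge\sigma_+r$ on $[0,(1+b)s_0]$, and $T^*(r)-\theta_0r\ge bL/(1+b)$ on $[0,s_0]$. The hypotheses therefore hold for large $L$. Letting $L\to\infty$ and then $\delta,d,b\to0$ gives $\liminf T^*(Ls)/L\ge T_\infty(s)$ on $[\hat s,s_2]$. This extends to all $s$ because $T^*(s)-s$ is nondecreasing and at least $L$. Taking $s=s_2$ gives $\liminf C^*/L\ge\Gamma$. Passing to inverse functions gives the statement about $u^*$.
\end{proof}

\begin{remark}
The mechanism behind \eqref{eq:exp} can be described informally. Measures aimed at the fast scenarios drive the slow ones to very low prevalence. These need a time comparable to the time already elapsed in order to return. Meanwhile contacts may rise only by a factor of about $R_K$, or the returning wave is too high. Each relative increase of $\sqrt{2K}$ in contacts thus multiplies the elapsed time by about $e$.

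For $\sigma_+=3$ and $K=0.03$, $0.01$ and $0.003$, the formula gives $\Gamma\simeq4.3$, $77$ and $2.5\times10^4$, and these must still be multiplied by $L$. For a known $\sigma=3$, the values of $\Pi(3)/K$ are about $10$, $30$ and $100$.
\end{remark}

\section{Imported cases}\label{se:imp}

Theorem \ref{th:cost} depends on a closed epidemic remembering how far it was suppressed. With importation, a short strict quarantine brings all scenarios to a prevalence of order $\eta$ and erases that memory. In this section $\eta$ and $\eps$ depend on $K$, and
\begin{equation}\label{eq:eta}
0<\eta\le K^2,\qquad N:=\ln(1/\eta)=o(K^{-1/4}),\qquad\eta\le\eps<K .
\end{equation}
We write $X_\sigma=\sigma x_\sigma$ and $\nu(\theta)=\max\{\theta,\sigma_-\}$. Note that $y_\sigma\ge\eta$ for all time.

\begin{theorem}\label{th:imp}
Fix $\sigma_\pm$ and $u_s$, assume \eqref{eq:eta}, and let $K\to0$.
\begin{enumerate}
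\item We have
\[
KC^*\longrightarrow J:=\int_1^{\sigma_+}\frac{1-1/\theta}{\max\{\theta,\sigma_-\}}\,d\theta .
\]
\item Let $\sigma_-<\sigma_+$, and let $u_K$ be safe controls with $C_\infty(u_K)=O(1/K)$. Then the least number of intervals in a partition of $[0,\infty)$ into intervals of monotonicity of $u_K$ tends to infinity.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it 1. Upper bound.} Fix $\delta\in(0,1)$, and put $\alpha=1-\sigma_+u_s$ and $D=K^{-1/4}$. Define
\[
\theta_0=\sigma_+,\qquad\theta_{n+1}=\theta_n-\Delta_n,\qquad\Delta_n=(1-\delta)\nu(\theta_n)KD .
\]
As long as $\theta_n>1+\sqrt K$ we perform a cycle. Let $\bar y'=(\theta_nu-1)\bar y+\eta$, with $\bar y=K$ at the start of the cycle. The cycle has three phases:
\begin{itemize}
\item suspend: $u=u_s$ for a time $2N/\alpha$;
\item wait: $u=1$ until $\bar y$ returns to $K$;
\item maintain: $u=(1-\eta/K)/\theta_n$ for a time $D$, which keeps $\bar y=K$.
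\end{itemize}
For small $K$ these values of $u$ are allowed, and $\eta\le\bar y\le K$. The second phase lasts at most $N/\sqrt K$. Hence $\Delta_n$ times the length of the cycle is $O(NK^{1/4})=o(1)$, uniformly in $n$.

We claim that $y_\sigma\le K$ and $X_\sigma\le\theta_n$ at the start of cycle $n$, for every $\sigma\in[\sigma_-,\sigma_+]$. This holds for $n=0$. If it holds for $n$, then $y_\sigma\le\bar y\le K$ during the cycle. Suppose that $X_\sigma>\theta_{n+1}$ at the end of the cycle, and hence throughout it.

Write $\bar y=\bar y_0+\bar y_1$, where $\bar y_0$ solves the homogeneous equation with initial value $K$. Variation of constants gives $y_\sigma\ge(1-o(1))\bar y_1$. The ratio $\bar y_0/\bar y$ is nonincreasing, and is at most $Ke^{-2N}/\eta=o(1)$ after the first phase. In the third phase we therefore have $y_\sigma\ge(1-o(1))K$ and $uX_\sigma\ge1-o(1)$. So $X_\sigma$ falls by at least $(1-o(1))\sigma KD$. Since $\sigma\ge\nu(\theta_{n+1})$, this exceeds $\Delta_n$ for small $K$. The contradiction proves the claim.

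When $\theta_n\le1+\sqrt K$ we suspend once more, which gives $y_\sigma<K/4$, and then set $u=1$ forever. To see that this is safe, let $E=y_\sigma+h(\max\{X_\sigma,1\})/\sigma$, so that $E'=\eta-(1-X_\sigma)^+y_\sigma$. Consider an interval that starts with $y_\sigma=K/4$ and on which $y_\sigma\ge K/4$. Initially $E\le3K/4$. Since $(\ln X_\sigma)'\le-K/4$, after a time $O(K^{-1/2})$ we have $X_\sigma\le1-4K$, and then $E'\le0$. Thus $y_\sigma\le E\le3K/4+O(K^{3/2})<K$.

There are $O(1/(KD))$ cycles, and cycle $n$ costs at most $2N/\alpha+D(1-1/\theta_n+K)$. Since $N=o(D)$, a Riemann sum gives $KC_\infty\le J/(1-\delta)+o(1)$. Now let $\delta\to0$.

{\it Lower bound.} Take any sequence of safe controls with $K\to0$, and put $\Theta(t)=\max_{\sigma\in[\sigma_-,\sigma_+]}X_\sigma(t)$. Since $|X_\sigma'|\le\sigma_+^2K$, along a subsequence $\Theta(\cdot/K)$ converges locally uniformly. The limit $\vartheta$ is Lipschitz and nonincreasing, with $\vartheta(0)=\sigma_+$.

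The scenario attaining $\Theta(t)$ has $X_\sigma\ge\Theta(t)$ on $[0,t]$ and $(\ln y_\sigma)'\ge uX_\sigma-1$. Hence, for $0\le r\le t$,
\begin{equation}\label{eq:F1}
\int_r^t(\Theta(t)u-1)\le\ln\frac K\eta,\qquad\int_0^t(\Theta(t)u-1)\le\ln\frac K\eps .
\end{equation}
Since $KN\to0$, applying the first bound on the pieces of finer and finer partitions of rescaled time gives
\begin{equation}\label{eq:lowcost}
\liminf KC_\infty\ge\int_0^\infty(1-1/\vartheta)^+ .
\end{equation}

If $\sigma\le\Theta(t)-\delta$ for a fixed $\delta>0$, variation of constants and \eqref{eq:F1} give
\[
y_\sigma(t)\le Ke^{-\delta u_st}+\int_0^\infty\min\{\eta e^{\sigma_+r},Ke^{-\delta u_sr}\}\,dr=Ke^{-\delta u_st}+o(K),
\]
because $\eta/K\to0$. Therefore $X_\sigma(a/K)\to\sigma$ whenever $\vartheta(a)>\sigma$. Also $-X_\sigma'=\sigma(y_\sigma'+y_\sigma-\eta)$, so $X_\sigma(r)-X_\sigma(t)\le\sigma K(t-r+1)$. It follows that $\vartheta(a')\ge\sigma-\sigma(a'-a)$ for $a'\ge a$, provided that $\sigma_-\le\sigma<\vartheta(a)$. The same holds for $\sigma=\sigma_+$ and $a=0$.

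Let $m(\theta)\in[0,\infty]$ be the first time at which $\vartheta=\theta$. We have shown that $m(\theta)\ge m(\sigma)+(\sigma-\theta)/\sigma$ for $\sigma\in[\sigma_-,\sigma_+]$ and $\theta<\sigma$. Sum this over fine partitions of $[\nu(\theta),\sigma_+]$, adding one step from $\sigma_-$ if $\theta<\sigma_-$. This gives $m(\theta)\ge\int_\theta^{\sigma_+}dz/\nu(z)$. The right side of \eqref{eq:lowcost} equals $\int_1^{\sigma_+}m(\theta)\theta^{-2}d\theta$, which is therefore at least $J$.

{\it 2.} Suppose that the number of intervals is bounded along a sequence. Passing to a subsequence, we may assume that $\vartheta$ exists and that the rescaled endpoints of the intervals converge in $[0,\infty]$. By Helly's theorem we may also assume that $u_K(\cdot/K)\to U$ pointwise. By \eqref{eq:lowcost}, $\vartheta$ takes every value in $(\sigma_-,\sigma_+)$. So the set $\mathcal N$ where $\vartheta'<0$ and $\vartheta>\sigma_-$ has positive measure. Remove from it the limiting endpoints and the discontinuities of $U$.

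On $\mathcal N$ we have $U\vartheta\le1$ by \eqref{eq:F1}. If the inequality were strict at a point, then $u_K\Theta$ would be bounded below one on a rescaled neighbourhood of it. The integral of every $y_\sigma$ over that neighbourhood would be $o(1)$, uniformly in $\sigma$, and $\vartheta$ would be constant there. Hence $U=1/\vartheta$ on $\mathcal N$.

Choose $a_0<a_1<a_2$ in $\mathcal N$ with no limiting endpoint between them. Then $U(a_0)<U(a_1)<U(a_2)$. So for small $K$ the control $u=u_K$ is nondecreasing on $[a_0/K,a_3/K]$, for some fixed $a_3>a_2$. Fix a large number $\lambda$. By the pigeonhole principle there is an interval $[t_1,t_2]\subset[a_1/K,a_2/K]$, of length $O(\lambda/\sqrt K)$, with $u(t_2)\ge e^{\lambda\sqrt K}u(t_1)$.

Since $\sigma_-<\vartheta(a_2)<\vartheta(a_1)<\vartheta(a_0)$, continuity gives $\sigma\in[\sigma_-,\sigma_+]$ with $u(t_1)X_\sigma(a_0/K)=1-\sqrt K$. Put $Z=uX_\sigma$. On $[a_0/K,t_1]$ we have $Z\le1-\sqrt K$, so $y_\sigma\le Ke^{-\sqrt K(t-a_0/K)}+K^{3/2}$. Thus $\ln X_\sigma$ falls by at most $\sigma_+(1+a_2)\sqrt K$ there, and $y_\sigma(t_1)\le2K^{3/2}$.

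If $Z\le1+\lambda\sqrt K/2$ on $[t_1,t_2]$, then $y_\sigma=O(K^{3/2})$ on that interval, with a constant depending on $\lambda$. This would give
\[
\ln Z(t_2)\ge\big(\lambda-1-\sigma_+(1+a_2)-o(1)\big)\sqrt K,
\]
a contradiction for large $\lambda$. So $Z(t_3)>1+\lambda\sqrt K/2$ for some $t_3\in[t_1,t_2]$.

Now let $E=y_\sigma+h(Z)/(\sigma u)$. For large $\lambda$ we have $E(t_3)\ge2K$. With $u$ frozen, the time derivative of $E$ is $\eta$, and $\partial E/\partial u=\ln Z/(\sigma u^2)$. Hence $E$ is nondecreasing while $Z\ge1$ and $u$ is nondecreasing. During that time $y_\sigma\le K$ forces $h(Z)\ge u_sK$, and so $Z\ge1+\sqrt{2u_sK}$. As $Z$ has no downward jumps, this persists until $a_3/K$. Then $\ln y_\sigma$ grows by at least $(a_3-a_2)\sqrt{2u_s/K}$. This exceeds $N$, which contradicts $\eta\le y_\sigma\le K$.
\end{proof}

\begin{remark}
For $\sigma_-=\sigma_+$ we recover the constant $J=\Pi(\sigma_+)$ of \cite{MSW}. For $\sigma_-=1$ we get $J=\ln\sigma_+-1+1/\sigma_+$. With $\sigma_+=3$ these are $0.300$ and $0.432$. Under \eqref{eq:eta}, knowing only that $\sigma\le3$ therefore costs about $44\%$ more, in the limit, than knowing that $\sigma=3$.
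\end{remark}

\section{Summary and future work}\label{se:sum}

We have studied what it costs to protect hospitals with a policy that cannot be adapted to the reproduction number. In a closed population with only an upper bound on $\sigma$, the unique optimum holds the currently worst scenario at the threshold. For any nondegenerate interval the least cost is exponentially large in $K^{-1/2}$. With a small importation satisfying \eqref{eq:eta}, the cost is of order $1/K$. The phases of \cite{BPSV} then reappear in an asymptotically optimal policy, as a cycle that is repeated many times.

Several questions remain open. For $\sigma_->1$ we have not identified the minimiser of the total cost, although \eqref{eq:exp} gives the size of that cost. We have not described the transition between Theorems \ref{th:cost} and \ref{th:imp} for smaller $\eta$, or the least number of lockdowns needed. Our lower bounds use a continuum of scenarios and a deterministic model. Finitely many regions, and finite populations in which the infection can die out, require a separate analysis.

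\section{Supplement}

We prove Lemma \ref{le:barrier}. Put
\[
\ell=\sup_{1<\rho\le\sigma_+}\frac{\ln^2\rho}{\Pi(\rho)}<\infty,\qquad M_0=8\sigma_+^2e^{2+\ell}.
\]
We first give a test that detects an overflow at a given clock time.

\begin{lemma}\label{le:local}
Let $\delta\in(0,1]$, $\rho\in(1,\sigma_+]$ and $\Pi(\rho)=(1+\delta)K$. Let $T$ be a schedule, let $S\ge M_0/\delta$, and suppose that $\theta=T(S)/S\le\sigma_+/(1+\delta)$. Put $a=\theta-1/S$ and $g=a/\rho$. Suppose that, for some $w\in(0,S)$,
\begin{gather}
T(r)\ge T(S)-g(S-r)\qquad\text{for }r\in[S-w,S],\label{eq:L1}\\
K\int_0^{S-w}\Big(r+\frac1\delta\Big)e^{\theta r-T(r)}dr\le\frac1{M_0}.\label{eq:L2}
\end{gather}
Then $\Phi[T](S)>T(S)$.
\end{lemma}
\begin{proof}
We build a supersolution from a free epidemic wave. For $t\le0$, let $\xi'=-\rho\xi\zeta$ and $\zeta'=(\rho\xi-1)\zeta$, with $(\xi,\zeta)(0)=(1/\rho,\Pi(\rho))$. The variable $z=-\rho^{-1}\ln\xi$ increases from $0$ to $z_1=\rho^{-1}\ln\rho$, and $z'=\zeta=1-z-e^{-\rho z}$. Concavity in $z$ gives $\zeta\ge\Pi(\rho)z/z_1$. Since $0<1-\xi\le\rho z$,
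\begin{equation}\label{eq:lag}
\int_{-\infty}^0\rho(1-\xi)\,dt\le\rho^2\int_0^{z_1}\frac z\zeta\,dz\le\frac{\ln^2\rho}{\Pi(\rho)}\le\ell .
\end{equation}

Note that $\theta\ge1$ and $a\ge1/2$. Put $\bar\sigma=(1+\delta/2)a\le\sigma_+$, and define
\[
Y(r)=\frac{\zeta(g(r-S))}{1+\delta/2},\qquad P_0(r)=T(S)-g(S-r)+\ln\frac{Y(r)}K .
\]
Then $P_0'(r)=a\,\xi(g(r-S))$ and $P_0''=-\bar\sigma P_0'Y$. Also $0<P_0(S)-T(S)<1$. Since $T(S)=aS+1$, inequality \eqref{eq:lag} gives
\[
ar+1\le P_0(r)\le ar+2+\ell\qquad\text{on }[0,S].
\]
Let $q(r)=\sigma_+^2e^{2+\ell}Ke^{\theta r-T(r)}$ on $[0,S-w]$ and $q=0$ afterwards, and set
\[
P(r)=P_0(r)-\int_r^S(r'-r)\,q(r')\,dr' .
\]
By \eqref{eq:L2}, $\int rq\le1/8$ and $\int q\le\delta/8$. Hence $0\le P(0)\le2+\ell$ and $0<P'\le(1+\delta/4)a$.

We now check \eqref{eq:super}. On $[S-w,S]$ we have $P=P_0$, and \eqref{eq:L1} gives $Ke^{P-T}\le Y$. On $[0,S-w]$ we have $P''\le-q\le-\bar\sigma KP'e^{P-T}$, because $\bar\sigma P'\le\sigma_+^2$ and $P\le\theta r+2+\ell$. Finally, $P'(0)/\bar\sigma\le1-\delta/6$ and $P(0)/P(S)\le(2+\ell)/S\le\delta/6$. Lemma \ref{le:sweep} gives $\Phi[T](S)\ge P(S)>T(S)$.
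\end{proof}

\begin{proof}[Proof of Lemma \ref{le:barrier}]
Let $\bar T(s)=A+(\theta_0s_0-A)(s/s_0)^{1/R}$. The ratio $\bar T(s)/s$ decreases from $\theta_0$, so $T>\bar T$ on $[s_0,(1+b)s_0]$. Suppose that there is a first point $S>(1+b)s_0$ with $T(S)=\bar T(S)$. Put
\[
\theta=T(S)/S\in[1,\theta_0],\qquad\theta'=\theta-A/S\in[\tfrac12,\sigma_+],\qquad w=\frac{12\ln S}\kappa .
\]
By \eqref{eq:H1}, $b\kappa r\ge24\ln r$ for all $r\ge s_0$. Thus $w\le bS/2$ and $S-w\ge s_0$. We verify \eqref{eq:L1} and \eqref{eq:L2}.

We have $(1-z)^{-\kappa}\le1+2\kappa z$ for $0\le z\le1/2$, and $24\ln S\le dS+24\ln(24/d)$. So on $[S-w,S]$,
\[
\bar T'\le\frac{\theta'}R\Big(1-\frac wS\Big)^{-\kappa}\le\frac{\theta'}R\Big(1+\frac{24\ln S}S\Big)\le\frac1\rho\Big(\theta'+\frac{A-1}S\Big)=g .
\]
Since $T\ge\bar T$ there, \eqref{eq:L1} follows.

For $r\in[s_0,S-w]$,
\[
T(r)-\theta r\ge\bar T(r)-\theta r\ge\theta'r\big((S/r)^\kappa-1\big)\ge\frac\kappa2\,r\ln\frac Sr\ge\frac\kappa4\min\{r,S-r\}.
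\]
Hence $e^{\theta r-T(r)}\le r^{-6}+S^{-3}$. As $K(r+1/\delta)\le2r$, this range contributes at most $3/s_0\le1/(2M_0)$ to the left side of \eqref{eq:L2}. The range $[0,s_0]$ contributes at most $1/(2M_0)$ by \eqref{eq:H2}. Lemma \ref{le:local} now gives $\Phi[T](S)>T(S)$, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{KM} W.~O. Kermack and A.~G. McKendrick, A contribution to the mathematical theory of epidemics, Proc. R. Soc. Lond. A 115 (1927), 700--721.
\bibitem{Ket} D.~I. Ketcheson, Optimal control of an SIR epidemic through finite-time non-pharmaceutical intervention, J. Math. Biol. 83 (2021); arXiv:2004.08848.
\bibitem{Bli} P.-A. Bliman, M. Duprez, Y. Privat and N. Vauchelet, Optimal immunity control and final size minimization by social distancing for the SIR epidemic model, J. Optim. Theory Appl. 189 (2021), 408--436.
\bibitem{BL} T. Britton and L. Leskel\"a, Optimal intervention strategies for minimizing total incidence during an epidemic, arXiv:2202.07780.
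\bibitem{MSW} L. Miclo, D. Spiro and J. Weibull, Optimal epidemic suppression under an ICU constraint, J. Math. Econ. 101 (2022), 102669.
\bibitem{AFG} F. Avram, L. Freddi and D. Goreac, Optimal control of a SIR epidemic with ICU constraints and target objectives, Appl. Math. Comput. 418 (2022), 126816.
\bibitem{BPSV} R. Balderrama, M.~I. Prieto, C. S\'anchez de la Vega and F. Vazquez, Optimal control for a SIR model with limited hospitalised patients, arXiv:2406.06770.
\bibitem{Mor} D.~H. Morris, F.~W. Rossine, J.~B. Plotkin and S.~A. Levin, Optimal, near-optimal, and robust epidemic control, Commun. Phys. 4 (2021), 78.
\bibitem{Koh} J. K\"ohler, L. Schwenkel, A. Koch, J. Berberich, P. Pauli and F. Allg\"ower, Robust and optimal predictive control of the COVID-19 outbreak, arXiv:2005.03580.
\bibitem{She} B. She et al., Control of SIR epidemics: sacrificing optimality for feasibility, arXiv:2408.03447.
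\bibitem{KK} M. Kantner and T. Koprucki, Beyond just ``flattening the curve'': optimal control of epidemics with purely non-pharmaceutical interventions, arXiv:2004.09471.
\bibitem{Shef} S. Sheffield, Best and worst policy control in low-prevalence SEIR, arXiv:2009.07792.
\bibitem{Sat} D.~H. Sattinger, Monotone methods in nonlinear elliptic and parabolic boundary value problems, Indiana Univ. Math. J. 21 (1972), 979--1000.
\bibitem{KS} I. Karatzas and S.~E. Shreve, {\it Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.
\end{thebibliography}

\end{document}
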